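# Hard Margin Support Vector Machines Adapt Optimally to Rough Decision Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two classes touch, the learning curve of the hard margin support vector machine (SVM) has mainly been described by scaling arguments for very smooth decision boundaries. We study noise-free problems whose boundary is rougher than the hypothesis space. For the Laplace kernel and the ReLU neural tangent kernel in dimension $d\ge3$, we prove that the hard margin SVM attains the minimax rate simultaneously for every Hölder smoothness $\kappa<d/2$ of the boundary and every margin exponent $q\ge1$. No parameter is tuned and no logarithmic factor is lost. With smoother kernels and a soft margin, the same holds for all $\kappa>0$ and $d\ge2$ after a hold-out choice of the regularization parameter. The main tool is an entropy bound for the cone generated by the correctly signed kernel functions, in which the dimension of the boundary replaces that of the input space. We also prove the matching lower bounds.

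## 1 Introduction

Let $D=((x_i,y_i))_{i=1}^n$ be an i.i.d. sample from a distribution $P$ on $[0,1]^d\times\{-1,1\}$ whose labels are a deterministic function of the inputs. For a reproducing kernel Hilbert space (RKHS) $H$, the *hard margin SVM* [5] is
$$f_{D,0}:=\arg\min\{\|f\|_H:\ f\in H,\ y_if(x_i)\ge1\text{ for all }i\}.\tag{1}$$
It is the limit for $\lambda\to0$ of the *soft margin SVM*
$$f_{D,\lambda}:=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\mathcal L_D(f),\qquad \mathcal L_D(f):=\frac1n\sum_{i=1}^n(1-y_if(x_i))_+ .\tag{2}$$
We are interested in the misclassification risk $\mathcal R_P(f):=P(yf(x)\le0)$ when there is no gap between the classes. If the boundary has Hölder smoothness $\kappa\ge1$ and the input density is bounded, the best possible rate is $n^{-\kappa/(\kappa+d-1)}$, see [12, 14]. The classical methods attaining it search over explicit families of boundaries. We ask whether the quadratic program (1), which knows nothing about $\kappa$, attains it as well.

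Two approaches to (1) have been pursued. *Margin bounds* control the risk by the norm of the solution [10, 22, 25]. They are rigorous, but their complexity term ignores that the labels change only on a thin set. *Statistical physics* predicts precise exponents. Paccolat, Spigler, and Wyart [17] derive one for flat and spherical boundaries. They point out that their argument should break down once the boundary varies on small scales, and they give no rate for that case. Cui et al. [8] treat targets outside of $H$, but replace the kernel features by Gaussian vectors. As far as we know, the rate of (1) for rough boundaries has remained open.

We consider RKHSs that are Sobolev spaces of order $s>d/2$. Their traces on hypersurfaces have smoothness $s-1/2$, and we call a boundary *rough* if $\kappa<s-1/2$. We show that (1) is minimax optimal in this entire range whenever $s<d-1/2$. This includes the Laplace kernel for all $d\ge3$. For (2), no upper bound on $s$ is needed.

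The proof uses the signs of the dual coefficients. Inside one class they all agree, so they cannot cancel, and a bound on $\|f\|_H$ becomes an $\ell_1$-bound on the coefficients away from the boundary. This yields a small cover of all possible solutions in the supremum norm.

Section 2 fixes the notation and Section 3 contains the results. Section 4 applies them to concrete kernels, and Section 5 relates them to earlier work. The proofs are collected in Section 6.

## 2 Preliminaries

Throughout, $d\ge2$ and $X:=[0,1]^d$. Distances $|x-x'|$ refer to the maximum norm, cubes are closed and axis-parallel, and $\nu:=P_X$. We fix $s>d/2$ and set
$$\xi:=2s-d>0.$$
The Sobolev and Besov spaces on $\mathbb R^d$ are denoted by $H^s$ and $B^\sigma_{p,r}$, and we always use continuous representatives. The space $C^\kappa$ consists of the functions on $\mathbb R^d$ with bounded derivatives up to order $\lceil\kappa\rceil-1$, the highest of which are $(\kappa-\lceil\kappa\rceil+1)$-Hölder continuous.

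Let $y^*:X\to\{-1,1\}$ be a measurable labeling. A non-empty closed set $\Gamma\subseteq X$ is a *boundary* for $y^*$ if $y^*$ is constant on $Q\cap X$ for every cube $Q$ that misses $\Gamma$. For a kernel $k$ on $X$ with RKHS $H$, we define the *label cone*
$$\mathcal C:=\Bigl\{\sum_{l=1}^N\alpha_l\,y^*(z_l)\,k(z_l,\cdot):\ N\ge1,\ \alpha_l\ge0,\ z_l\in X\Bigr\}.$$
If $y_i=y^*(x_i)$ for all $i$, the Karush–Kuhn–Tucker conditions for (1) and (2) give
$$f_{D,\lambda}\in\mathcal C\qquad\text{for all }\lambda\ge0.\tag{3}$$

## 3 Main Results

We need two conditions on the kernel. The first one identifies the hypothesis space.

**(SOB)** $H=\{g|_X:g\in H^s\}$, and $\|\cdot\|_H$ is equivalent to the quotient norm.

The second one requires the kernel sections to have twice this smoothness in the $L_1$-sense.

**(SEC)** Every $k(x,\cdot)$, $x\in X$, has an extension $k_x\in B^{2s}_{1,\infty}$, and these extensions are uniformly bounded in $B^{2s}_{1,\infty}$.

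For $\kappa>0$, $q\ge1$, and $B>0$, let $\mathcal P(\kappa,q,B)$ be the set of all $P$ for which there is a function $\varphi$ with $y=\operatorname{sign}\varphi(x)$ almost surely and with the following properties.

**(HOL)** $\|\varphi\|_{C^\kappa}\le B$.

**(VOL)** $\operatorname{vol}\{x\in Q\cap X:|\varphi(x)|\le u\}\le B\ell^{d-1}u$ for all $u>0$ and all cubes $Q$ of side $\ell\le1$.

**(DEN)** $\nu$ has a Lebesgue density that is bounded by $B|\varphi|^{q-1}$.

Condition (VOL) prevents $\varphi$ from being flat at its zeros. By Fubini's theorem, it holds for all *boundary fragments* $\varphi(x)=x_d-g(x_1,\dots,x_{d-1})$. It also holds, for some $B$, if $\varphi$ is continuously differentiable and has no critical zero in $X$. The *margin exponent* $q$ describes how fast the data thin out near the boundary, and $q=1$ only requires a bounded density. We abbreviate
$$\varrho:=d-\min\{\kappa,1\},\qquad \beta:=\frac{\kappa q}{\kappa q+\varrho},\qquad \lambda_n:=n^{-1-\xi/(\kappa q+\varrho)}.\tag{4}$$

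**3.1 Theorem (Learning Rates).** *Let $k$ satisfy (SOB) and (SEC), and let $0<\kappa<s-1/2$, $q\ge1$, and $B>0$. There is a constant $K$ such that*
$$\mathbb E_{D\sim P^n}\,\mathcal R_P(f_{D,\lambda})\le Kn^{-\beta}$$
*for all $n\ge1$ and $P\in\mathcal P(\kappa,q,B)$ in each of the following cases:*

*(i) $0\le\lambda\le\lambda_n$ and $s<d-1/2$;*

*(ii) $0\le\lambda\le\lambda_n$, $\kappa\le1$, and $d\ge3$;*

*(iii) $\lambda_n/2\le\lambda\le\lambda_n$.*

Cases (i) and (ii) contain $\lambda=0$. Hence the single predictor (1) achieves the rate for all admissible $\kappa$, $q$, and $B$ at once. The next theorem shows that no method does better.

**3.2 Theorem (Lower Rates).** *For all $\kappa>0$ and $q\ge1$ there are $B_0,c>0$ such that, for all $B\ge B_0$, all $n\ge1$, and every measurable learning method $D\mapsto f_D$,*
$$\sup_{P\in\mathcal P(\kappa,q,B)}\mathbb E_{D\sim P^n}\,\mathcal R_P(f_D)\ge cn^{-\beta}.$$

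For $\kappa\ge1$, this is the familiar exponent for boundary fragments, cf. [9, 12, 14]. For $\kappa<1$, our class also contains sets with many small components, and the optimality refers to this larger class.

Theorem 3.1 is derived from a margin bound that requires neither smoothness of the boundary nor any condition on $\nu$. Here $\varrho\in[d-1,d]$ is arbitrary, and we assume the following box-counting condition.

**(BOX)** For every $j\ge0$, the set $\Gamma$ can be covered by at most $B2^{j\varrho}$ cubes of side $2^{-j}$.

**3.3 Theorem (Margin Bound).** *Let $k$ satisfy (SOB) and (SEC), let $y=y^*(x)$ almost surely, and let $y^*$ have a boundary satisfying (BOX). Set $p:=2\varrho/(\varrho+\xi)$. There is a constant $K$, depending only on $k,d,\varrho,B$, such that for $n\ge1$ and $\tau\ge1$, with probability at least $1-e^{-\tau}$,*
$$\mathcal R_P(f)\le3\mathcal L_D(f)+K\,\frac{\|f\|_H^p+\tau}{n}\qquad\text{for all }f\in\mathcal C.$$

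The entropy of the full Sobolev ball leads to the larger exponent $d/s$, which corresponds to $\varrho=d$.

**3.4 Remark (Hold-Out).** In Case (iii), $\kappa$ and $q$ need not be known either. Compute (2) on one half of the data for $\lambda=2^{-l}$, $0\le l\le1+(1+\xi)\log_2n$, and select the predictor with the fewest errors on the other half. This method has expected risk $O(n^{-\beta})$ for all $\kappa<s-1/2$ and $q\ge1$.

**3.5 Remark (Scope).** We do not decide whether the *hard* margin SVM is optimal when both $\kappa>1$ and $s\ge d-1/2$. Moreover, deterministic labels are essential for our argument, since they are the reason for (3).

## 4 Example: Matérn and Neural Tangent Kernels

The Matérn kernel of order $s$ is $k(x,z)=\Phi(x-z)$, where the Fourier transform of $\Phi$ is proportional to $(\sigma^{-2}+\|\omega\|_2^2)^{-s}$ for a fixed width $\sigma>0$. The Laplace kernel $\exp(-\|x-z\|_2/\sigma)$ is the case $s=(d+1)/2$. The RKHS on $\mathbb R^d$ is $H^s$, so (SOB) follows by restriction. Since the Dirac measure belongs to $B^0_{1,\infty}$, the lifting property [26, Section 2.3.8] gives $\Phi\in B^{2s}_{1,\infty}$, which is (SEC).

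Next, let $\tilde x:=(x,1)$, and let $\theta$ be the angle between $\tilde x$ and $\tilde z$. The neural tangent kernel (NTK) of a two-layer ReLU network with biases is
$$k(x,z)=\pi^{-1}\|\tilde x\|_2\|\tilde z\|_2\bigl(\sin\theta+2(\pi-\theta)\cos\theta\bigr).$$
On the sphere $\mathbb S^d$, its RKHS consists of the even functions in $H^{(d+1)/2}(\mathbb S^d)$ plus the linear functions, see [2, Proposition 5] and [1]. The map $x\mapsto\tilde x/\|\tilde x\|_2$ is a diffeomorphism from $\mathbb R^d$ onto an open hemisphere. Hence (SOB) holds with $s=(d+1)/2$.

To verify (SEC), note that $\theta^2$ is smooth and comparable to $|x-z|^2$ on bounded sets. After multiplication by a cutoff, $k(x,\cdot)$ is therefore a smooth function plus a function $g$ with $|\partial^\alpha g(z)|\le C_\alpha|z-x|^{1-|\alpha|}$, uniformly in $x\in X$. For $m>d+1$, the $m$-th difference of $g$ with step $h$ has $L_1$-norm at most a constant times
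$$|h|^{d+1}+|h|^m\int_{|z|\ge|h|}|z|^{1-m}\,dz=O(|h|^{d+1}).$$
This is the required bound in $B^{d+1}_{1,\infty}$. Since $(d+1)/2<d-1/2$ for $d\ge3$, we obtain the following result.

**4.1 Corollary (Laplace Kernel and NTK).** *Let $d\ge3$, and let $k$ be a Laplace kernel or the NTK above. For all $0<\kappa<d/2$, $q\ge1$, and $B\ge B_0$,*
$$\sup_{P\in\mathcal P(\kappa,q,B)}\mathbb E\,\mathcal R_P(f_{D,0})\ \asymp\ \inf_{D\mapsto f_D}\ \sup_{P\in\mathcal P(\kappa,q,B)}\mathbb E\,\mathcal R_P(f_D)\ \asymp\ n^{-\frac{\kappa q}{\kappa q+d-\min\{\kappa,1\}}}.$$

For any $\kappa_0<d-1$, a Matérn kernel with $s$ slightly below $d-1/2$ gives the same conclusion for all $\kappa\le\kappa_0$. With the soft margin, every bounded range of $\kappa$ is covered by one sufficiently smooth Matérn kernel.

## 5 Comparison

Table 1 lists the exponents for $1\le\kappa<s-1/2$ and $s<d-1$.5, where we write $s<d-1$.5 for the condition $s<d-\tfrac12$ of Case (i). Its second and third rows show what the existing margin bounds yield when they are given our norm estimate from Lemma 6.5.

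| Result | Method | Tuned quantities | Exponent |
|---|---|---|---|
| Theorem 3.1 | hard margin SVM | none | $\frac{\kappa q}{\kappa q+d-1}$ |
| entropy of the ball [3, 22] | hard margin SVM | none | $\frac{\kappa q-\xi/(d+\xi)}{\kappa q+d-1}$ |
| radius-margin bound [10] | hard margin SVM | none | $\frac{\kappa q-\xi}{\kappa q+d-1}$ |
| prediction of [8], $q=1$ | hard margin SVM | none | $\frac{\kappa}{\kappa+d}$ |
| [23, Chapter 8] | Gaussian soft margin SVM | width, $\lambda$ | $\frac{q}{q+d}-\varepsilon$ |
| [11], up to logarithms | risk minimization over deep networks | architecture | $\frac{\kappa q}{\kappa q+d-1}$ |

*Table 1: Exponents $r$ of the rates $n^{-r}$ for noise-free labels.*

**Margin bounds and SVM rates.** Hanneke and Kontorovich [10] prove the sharp high-probability form of the distribution-free bound $\|f_{D,0}\|_H^2/n$. Covering the Sobolev ball improves the power $2$ to $d/s$. Both lose a power of $n$ in our setting. The rates for Gaussian and localized SVMs in [4, 23, 24] allow label noise, which we do not. However, they require tuning and do not improve with the smoothness of the boundary beyond $\kappa=1$. The optimal rates of Lai et al. [13] concern the Sobolev smoothness of the conditional class probability, which is discontinuous here.

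**Statistical physics.** For smooth boundaries and $q=1$, [17] predicts the exponent $(d-1+\xi)/(3d-3+\xi)$, and [16] transfers this prediction to the NTK. It is the limit of our $\beta$ as $\kappa\uparrow s-1/2$, provided $s>3/2$. The prediction thus suggests that the hard margin SVM stops improving at the end of our range, which we do not prove here. Our choice of scales in Lemma 6.5 corresponds to the balance in [17] between the width of the band of support vectors and their spacing.

For a target of Sobolev smoothness exactly $\kappa$, the capacity and source exponents of [8] correspond to $2s/d$ and $\kappa/(2s)$. Their Gaussian model then gives $\kappa/(\kappa+d)$. Under our assumptions the actual SVM is strictly faster.

**Other estimators of boundaries.** Adaptive rates for boundary fragments have been obtained by aggregation and by penalized minimization of the 0–1 loss [28, 29], also with noise. Dyadic decision trees [21] are computationally efficient and nearly optimal for Lipschitz boundaries. Kim, Ohn, and Kim [11] reach our exponent by minimizing over deep networks, and García and Petersen [9] study lower bounds under margin conditions. In the noise-free case, Theorem 3.1 shows that the standard convex programs (1) and (2) suffice.

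## 6 Proofs

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $k,d,\varrho,\kappa,q,B$.

Fix tensor product Daubechies wavelets of class $C^m$ with an integer $m>2s$. We denote them by $\psi_{j\iota}$, where $j\ge0$ is the level and level $0$ includes the scaling functions. Each has the form $\psi(2^j\cdot-z)$, so that $(2^{jd/2}\psi_{j\iota})$ is an orthonormal basis of $L_2(\mathbb R^d)$. The function $\psi_{j\iota}$ is supported in a cube $S_{j\iota}$ of side $\lesssim2^{-j}$, and every cube of side $2^{-j}$ meets boundedly many cubes $S_{j\iota}$ of level $j$.

Let $c_{j\iota}(g):=2^{jd}\int g\psi_{j\iota}$ and $c_j(g):=(c_{j\iota}(g))_\iota$. For $0<\sigma<m$ and $1\le p,r\le\infty$, the norm of $B^\sigma_{p,r}$ is equivalent to the $\ell_r$-norm of $(2^{j(\sigma-d/p)}\|c_j(g)\|_p)_j$, see [15, 27]. Together with (SEC) and (HOL), this gives
$$\|g\|_{H^s}^2\asymp\sum_j2^{j\xi}\|c_j(g)\|_2^2,\qquad\|c_j(k_x)\|_1\lesssim2^{-j\xi},\qquad\|c_j(\varphi)\|_\infty\lesssim2^{-j\kappa},\tag{5}$$
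where the last bound is used for $\kappa<s$. In particular, the expansions of $k_x$ and $\varphi$ converge uniformly.

### 6.1 Bounds for the Label Cone

In this subsection we work under the assumptions of Theorem 3.3. For every $f\in\mathcal C$ we fix one representation and set
$$\mu_f:=\sum_l\alpha_ly^*(z_l)\delta_{z_l},\qquad|\mu_f|:=\sum_l\alpha_l\delta_{z_l},\qquad b_{j\iota}(f):=2^{-j\xi}\int\psi_{j\iota}\,d\mu_f.$$

**6.1 Lemma.** *For $f,f'\in\mathcal C$ and $i,j\ge0$ we have*

*(i) $\|f-f'\|_\infty\lesssim\sum_j\|b_j(f)-b_j(f')\|_\infty$,*

*(ii) $\|b_j(f)\|_2^2\lesssim2^{-j\xi}\|f\|_H^2$,*

*(iii) $|\mu_f|\{x:\operatorname{dist}(x,\Gamma)\ge2^{-i}\}\lesssim2^{i(\varrho+\xi)/2}\|f\|_H$.*

Part (iii) is the only step that uses the signs of the coefficients.

*Proof.* (i) We have $f(x)=\int k_x\,d\mu_f=\sum_{j,\iota}2^{j\xi}c_{j\iota}(k_x)b_{j\iota}(f)$. Now apply the second bound in (5).

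(ii) The reproducing property and (SOB) give, for all $g\in H^s$,
$$\int g\,d\mu_f=\langle f,g|_X\rangle_H\lesssim\|f\|_H\|g\|_{H^s}.\tag{6}$$
For the finite sum $g=\sum_\iota b_{j\iota}(f)\psi_{j\iota}$, this reads $2^{j\xi}\|b_j(f)\|_2^2\lesssim\|f\|_H2^{j\xi/2}\|b_j(f)\|_2$.

(iii) Let $A_i:=\{x\in X:2^{-i}\le\operatorname{dist}(x,\Gamma)<2^{-i+1}\}$. By (BOX), there are $\lesssim2^{i\varrho}$ dyadic cubes $Q$ of side $2^{-i-2}$ that meet $A_i$. For each of them the concentric cube $3Q$ misses $\Gamma$, so $y^*$ has a constant value $y_Q$ on $3Q\cap X$.

Let $\chi_Q\ge0$ be a rescaled copy of a fixed smooth function, equal to $1$ on $Q$ and supported in $3Q$, and put $g:=\sum_Qy_Q\chi_Q$. Then $y^*g\ge0$ on $X$ and $y^*g\ge1$ on $A_i$. Hence $|\mu_f|(A_i)\le\int g\,d\mu_f$.

The cubes $3Q$ have bounded overlap, so $\|g\|_{L_2}^2\lesssim2^{i(\varrho-d)}$ and $\|g\|_{H^m}^2\lesssim2^{i(\varrho-d+2m)}$. Interpolation gives $\|g\|_{H^s}^2\lesssim2^{i(\varrho+\xi)}$. We apply (6) and sum the resulting bounds for $A_0,\dots,A_i$. ∎

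The next proof quantizes coefficients scale by scale, in the tradition of Birman and Solomyak [3].

**6.2 Theorem (Entropy of the Label Cone).** *For $0<\varepsilon\le1$, the set $\{f\in\mathcal C:\|f\|_H\le1\}$ contains an $\varepsilon$-net $\mathcal N$ for the supremum norm with $\log|\mathcal N|\lesssim\varepsilon^{-p}$.*

*Proof.* Let $J\ge0$ be an integer and $W:=2^{J(\varrho+\xi)/2}$. By homogeneity, it suffices to partition $\{f\in\mathcal C:\|f\|_H\le W\}$ into $\exp(O(2^{J\varrho}))$ sets of diameter at most $1$.

*Step 1: Blocks.* Coefficients with $S_{j\iota}\cap X=\emptyset$ vanish. The other indices of level $j$ satisfy $\operatorname{dist}(S_{j\iota},\Gamma)\le1$, and we divide them into the blocks
$$N_j:=\{\iota:\operatorname{dist}(S_{j\iota},\Gamma)<2^{-\min\{j,J\}}\},$$
$$F_{ij}:=\{\iota:2^{-i}\le\operatorname{dist}(S_{j\iota},\Gamma)<2^{-i+1}\},\qquad0\le i\le\min\{j,J\}.$$
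With $u:=j-J$, Condition (BOX) and Lemma 6.1(ii) give
$$|N_j|\lesssim2^{J\varrho}\max\{2^{u\varrho},2^{ud}\},\qquad\sum_{\iota\in N_j}b_{j\iota}^2\lesssim2^{J\varrho}2^{-u\xi}.\tag{7}$$
Similarly, (BOX), bounded overlap, and Lemma 6.1(iii) give
$$|F_{ij}|\lesssim2^{i\varrho+(j-i)d},\qquad\sum_{\iota\in F_{ij}}|b_{j\iota}|\lesssim2^{-j\xi+(J+i)(\varrho+\xi)/2}.$$
Let $j_i$ be the real value of $j$ at which these two right-hand sides coincide, and let $M_i$ be their common value. With $u:=j-j_i$ we obtain
$$|F_{ij}|\lesssim M_i2^{ud},\qquad\sum_{\iota\in F_{ij}}|b_{j\iota}|\lesssim M_i2^{-u\xi}.\tag{8}$$
Eliminating $j_i$ shows that
$$M_i=2^{J\varrho-(J-i)\gamma},\qquad\gamma:=\frac{d(\varrho+\xi)/2-(d-\varrho)\xi}{d+\xi}.$$
We have $\gamma>0$ because $d-\varrho\le1\le d/2$.

*Step 2: Quantization.* For a constant $c\in(0,1]$, we assign the accuracy $\eta:=c(1+|u|)^{-2}$ to $N_j$ and the accuracy $\eta:=c(1+J-i)^{-2}(1+|u|)^{-2}$ to $F_{ij}$. Here $u$ is the value belonging to the respective block. The sum of all accuracies is $\lesssim c$.

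In each block we round $b_{j\iota}(f)/\eta$ towards zero to an integer $v_{j\iota}(f)$. If $v(f)=v(f')$, then the coefficients of $f$ and $f'$ differ by at most $2\eta$ in each block. By Lemma 6.1(i), we can fix $c$, independently of $J$, such that $v(f)=v(f')$ implies $\|f-f'\|_\infty\le1$.

*Step 3: Counting.* Put $M:=2^{J\varrho}$ for $N_j$ and $M:=M_i$ for $F_{ij}$. Integers satisfy $|v|\le v^2$, and $\eta\le1$. Hence (7) and (8) show that each block has $\lesssim M\max\{2^{u\varrho},2^{ud}\}$ entries, and that on this block
$$\sum_\iota|v_{j\iota}|\lesssim\eta^{-2}M2^{-u\xi}.$$
We apply Lemma A.1. For $u\le0$ we choose $\theta$ with $\theta\xi<(1-\theta)\varrho$, and for $u>0$ we choose $\theta$ with $\theta\xi>(1-\theta)d$. This yields a constant $\zeta>0$ such that the logarithm of the number of possible integer vectors on the block is $\lesssim\eta^{-2}M2^{-\zeta|u|}$. Summing first over $j$ and then over $i$, the logarithm of the number of possible arrays $v(f)$ is
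$$\lesssim2^{J\varrho}\Bigl(1+\sum_{i=0}^J(1+J-i)^42^{-(J-i)\gamma}\Bigr)\lesssim2^{J\varrho}.\qquad∎$$

*Proof of Theorem 3.3.* For $l\ge0$, let $\mathcal N_l$ be a $1/8$-net of $\{f\in\mathcal C:\|f\|_H\le2^l\}$ with $\log|\mathcal N_l|\lesssim2^{lp}$. By Lemma A.2 and a union bound, with probability at least $1-e^{-\tau}$, all $l\ge0$ and $g\in\mathcal N_l$ satisfy
$$P\bigl(yg(x)\le\tfrac18\bigr)\le\frac2n\#\{i:y_ig(x_i)\le\tfrac18\}+\frac2n\bigl(\log|\mathcal N_l|+l+1+\tau\bigr).$$
Given $f\in\mathcal C$, take the least $l$ with $\|f\|_H\le2^l$ and a $g\in\mathcal N_l$ with $\|f-g\|_\infty\le1/8$. Then
$$\mathbf 1\{yf\le0\}\le\mathbf 1\{yg\le\tfrac18\}\le\mathbf 1\{yf\le\tfrac14\}\le\tfrac43(1-yf)_+ .$$
Since $l+1\lesssim2^{lp}\lesssim1+\|f\|_H^p$, the claim follows. ∎

### 6.2 Upper Rates

Fix $P\in\mathcal P(\kappa,q,B)$ with $\kappa<s-1/2$. Let $y^*:=\operatorname{sign}\varphi$ with $\operatorname{sign}0:=1$, and let $a:=\min\{\kappa,1\}$, so that $\varrho=d-a$.

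By (5) and bounded overlap, there is a constant $\Lambda\ge1$ such that
$$\sum_{j\ge j_0}\sum_\iota|c_{j\iota}(\varphi)\psi_{j\iota}(x)|\le\tfrac\Lambda2\,2^{-j_0\kappa}\qquad\text{for all }x\text{ and }j_0\ge0.\tag{9}$$
Let $J$ be the least non-negative integer with $n2^{-J(\kappa q+\varrho)}\le1$, and define
$$r:=2^{-J},\qquad\Delta:=\Lambda r^\kappa,\qquad G:=\{x\in X:|\varphi(x)|\le4\Delta\},\qquad Z_j:=\{x\in X:|\varphi(x)|\le\Lambda2^{-ja}\}.$$
Then
$$nr^{\kappa q+\varrho}\asymp1,\qquad r^{\kappa q}\asymp n^{-\beta},\qquad\lambda_n\asymp r^{\kappa q+\varrho+\xi}.\tag{10}$$

**6.3 Lemma.** *The set $Z_j$ is covered by $\lesssim2^{j\varrho}$ cubes of side $2^{-j}$. Moreover, $\nu(G)\lesssim r^{\kappa q}$, and $n\,\nu(G\cap Q)\lesssim(\ell/r)^{d-1}$ for every cube $Q$ of side $\ell\le r$.*

*Proof.* Since $\varphi$ is $a$-Hölder continuous, we have $|\varphi|\lesssim2^{-ja}$ on every dyadic subcube of $X$ of side $2^{-j}$ that meets $Z_j$. By (VOL), these cubes have total volume $\lesssim2^{-ja}$. This proves the first claim.

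On $G$ the density is $\lesssim\Delta^{q-1}$. Hence (VOL) gives $\nu(G)\lesssim\Delta^q$ and
$$\nu(G\cap Q)\lesssim\Delta^{q-1}\ell^{d-1}\min\{\Delta,r\}\lesssim r^{\kappa q+1-a}\ell^{d-1}=r^{\kappa q+\varrho}(\ell/r)^{d-1}.\qquad∎$$

In particular, $\Gamma:=\{x\in X:\varphi(x)=0\}\cup\{0\}$ is a boundary for $y^*$ that satisfies (BOX) with a possibly larger constant.

**6.4 Lemma (Approximation).** *There is an $h\in H$ with $\|h\|_H^2\lesssim r^{-\varrho-\xi}$ and $y^*h\ge|\varphi|/\Delta-1$ on $X$.*

*Proof.* Let $\varphi_J$ be the sum of those terms $c_{j\iota}(\varphi)\psi_{j\iota}$ for which $j\le J$ and $S_{j\iota}\cap Z_j\ne\emptyset$. By Lemma 6.3 there are $\lesssim2^{j\varrho}$ such terms on level $j$. Since $2\kappa<2s-1\le\varrho+\xi$, we get from (5)
$$\|\varphi_J\|_{H^s}^2\lesssim\sum_{j\le J}2^{j(\varrho+\xi-2\kappa)}\lesssim r^{2\kappa-\varrho-\xi}.$$
For $x\in X$, let $j_0$ be the least $j$ with $x\notin Z_j$, and $j_0:=\infty$ if there is none. Every omitted term that does not vanish at $x$ has $j>J$ or $j\ge j_0$. Thus (9) and $\kappa\ge a$ give
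$$|\varphi(x)-\varphi_J(x)|\le\tfrac\Lambda2\bigl(2^{-J\kappa}+2^{-j_0a}\bigr)\le\tfrac12\bigl(\Delta+|\varphi(x)|\bigr).$$
Consequently $y^*\varphi_J\ge(|\varphi|-\Delta)/2$, and we take $h:=(2/\Delta)\varphi_J|_X$. ∎

The function $h$ satisfies $y^*h\ge3$ outside of $G$ and $y^*h\ge-1$ on $G$. It remains to correct it at the sample points in $G$. Bumps at nearest neighbor distances were used to bound the norms of interpolants in [7, 18].

**6.5 Lemma (Norm of the Hard Margin Solution).** *If $s<d-1/2$, or if $\kappa\le1$ and $d\ge3$, then $\mathbb E\|f_{D,0}\|_H^2\lesssim r^{-\varrho-\xi}$.*

*Proof.* The inputs are almost surely distinct. Let $I:=\{i:x_i\in G\}$, so that $\mathbb E|I|\lesssim nr^{\kappa q}\lesssim r^{-\varrho}$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ with $\chi(0)=1$ and support in $(-1/2,1/2)^d$. In both cases we construct functions $u_i$ such that
$$f:=h+2\sum_{i\in I}y_iu_i|_X$$
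is feasible for (1). Let $N_i$ be the number of $j\in I$ for which the supports of $u_i$ and $u_j$ intersect. By (SOB), Lemma 6.4, and Lemma A.3, it then suffices to prove
$$\mathbb E\bigl[N_i\|u_i\|_{H^s}^2\,\big|\,x_i\bigr]\lesssim r^{-\xi}\qquad\text{on }\{x_i\in G\}.\tag{11}$$
We use the scaling bound $\|g(\cdot/\delta)\|_{H^s}^2\lesssim\delta^{-\xi}\|g\|_{H^s}^2$ for $\delta\le1$.

*Case $s<d-1/2$, that is, $\xi<d-1$.* Let $\delta_i$ be the minimum of $r$ and all distances $|x_i-x_j|$, $j\in I\setminus\{i\}$, and set $u_i:=\chi((\cdot-x_i)/\delta_i)$. These functions have disjoint supports, so $N_i=1$. Moreover, $y_if(x_i)\ge-1+2$ for $i\in I$ and $y_if(x_i)\ge3-2$ for $i\notin I$, so $f$ is feasible.

Lemma 6.3 and a union bound give $\mathbb P(\delta_i<\delta\mid x_i)\lesssim(\delta/r)^{d-1}$ for $\delta\le r$. Therefore
$$\mathbb E[\delta_i^{-\xi}\mid x_i]\lesssim r^{-\xi}+\int_0^r\delta^{-\xi-1}(\delta/r)^{d-1}\,d\delta\lesssim r^{-\xi},$$
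which proves (11).

*Case $\kappa\le1$ and $d\ge3$.* Let $T_i:=\{j\in\{1,\dots,n\}\setminus\{i\}:|x_j-x_i|\le r\}$ and
$$u_i(x):=\chi\Bigl(\frac{x-x_i}r\Bigr)\prod_{j\in T_i}\frac{\langle x-x_j,x_i-x_j\rangle}{\|x_i-x_j\|_2^2}.$$
Then $u_i(x_i)=1$, and $u_i$ vanishes at all other sample points. Hence $f$ is feasible. Moreover, $N_i\le1+|T_i|\le2^{|T_i|}$.

In the variable $v=(x-x_i)/r$, the $j$-th factor is affine with coefficients $\lesssim r/|x_i-x_j|$. On $H^s$-functions supported in $[-1/2,1/2]^d$, multiplication by this factor thus has norm $\lesssim r/|x_i-x_j|$. Consequently, for some constant $C$,
$$N_i\|u_i\|_{H^s}^2\lesssim r^{-\xi}\prod_{j\in T_i}\frac{Cr^2}{|x_i-x_j|^2}.$$
Within distance $r$ of $G$ we have $|\varphi|\lesssim r^\kappa$. By (DEN) and (10), the density there is $\lesssim r^{\kappa(q-1)}\lesssim1/(nr^d)$. Since $d\ge3$, independence shows that the conditional expectation of the product is at most
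$$\Bigl(1+\int_{|z-x_i|\le r}\frac{Cr^2}{|z-x_i|^2}\,d\nu(z)\Bigr)^{n-1}\le\Bigl(1+\frac{C'}n\Bigr)^{n-1}\le e^{C'}.$$
This proves (11). ∎

*Proof of Theorem 3.1.* By (3), Theorem 3.3 applies to $f_{D,\lambda}$. We integrate over $\tau$ and use Jensen's inequality, which is possible since $p<2$. This gives
$$\mathbb E\,\mathcal R_P(f_{D,\lambda})\lesssim\mathbb E\,\mathcal L_D(f_{D,\lambda})+\frac{(\mathbb E\|f_{D,\lambda}\|_H^2)^{p/2}+1}n.\tag{12}$$
Lemma 6.4 shows $(1-y^*h)_+\le2\cdot\mathbf 1_G$. For $0<\lambda\le\lambda_n$, comparing $f_{D,\lambda}$ with $h$ in (2) and using (10) yields
$$\lambda\,\mathbb E\|f_{D,\lambda}\|_H^2+\mathbb E\,\mathcal L_D(f_{D,\lambda})\le\lambda_n\|h\|_H^2+2\nu(G)\lesssim r^{\kappa q}.\tag{13}$$
Since also $\mathcal L_D(f_{D,0})=0$, the first term in (12) is $\lesssim r^{\kappa q}$ in all cases.

Next we show $\mathbb E\|f_{D,\lambda}\|_H^2\lesssim r^{-\varrho-\xi}$. In Case (iii), this follows from (13) and (10). In Cases (i) and (ii), comparing with $f_{D,0}$ in (2) gives $\|f_{D,\lambda}\|_H\le\|f_{D,0}\|_H$, and Lemma 6.5 applies.

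As $(\varrho+\xi)p/2=\varrho$, the second term in (12) is $\lesssim r^{-\varrho}/n\asymp r^{\kappa q}\asymp n^{-\beta}$. ∎

*Proof of Remark 3.4.* The grid has $L\lesssim\log n$ elements, and one of them, say $\lambda^*$, satisfies Case (iii) for the first half of the data. Condition on this half and apply Lemma A.2 with a union bound to the $L$ predictors. The selected predictor makes no more validation errors than the one belonging to $\lambda^*$. Its expected risk is therefore at most twice that of the latter plus $O((1+\log L)/n)$. Since $\beta<1$, this is $O(n^{-\beta})$. ∎

### 6.3 Lower Rates

*Proof of Theorem 3.2.* We use the usual hypercube argument. Let $r$ be the reciprocal of an integer and $\Delta:=r^\kappa$. We take $r$ so small that $\Delta\le1/8$ and, if $\kappa<1$, also $\Delta\ge2r$.

We construct $M\asymp r^{-\varrho}$ disjoint congruent cells $A_z\subseteq X\cap\{x_d\le1/4\}$ of total volume $\asymp\Delta$, and functions $\varphi_\omega$ for $\omega\in\{-1,1\}^M$. These satisfy (HOL) and (VOL) uniformly in $r$ and $\omega$, and
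$$\omega_z\varphi_\omega\ge\Delta/2\ \text{ on }A_z,\qquad\varphi_\omega\ge1/4\ \text{ on }X\cap\{x_d\ge1/2\}.\tag{14}$$
Below, the term $x_d$ is understood to be multiplied by a fixed smooth cutoff that equals $1$ on $X$.

*Case $\kappa\ge1$.* Write $x=(x',x_d)$. Let $\chi:\mathbb R^{d-1}\to[0,1]$ be smooth, supported in $(0,1)^{d-1}$, and equal to $1$ on $[1/4,3/4]^{d-1}$. For $z\in\{0,\dots,1/r-1\}^{d-1}$, set
$$A_z:=r\bigl(z+[\tfrac14,\tfrac34]^{d-1}\bigr)\times[\tfrac\Delta2,\Delta],\qquad\varphi_\omega(x):=x_d-2\Delta\sum_{z:\,\omega_z=-1}\chi(x'/r-z).$$
Then (14) is immediate, (HOL) follows from $\Delta=r^\kappa$, and (VOL) follows from Fubini's theorem.

*Case $\kappa<1$.* Let $z\in\mathbb Z^d$ run over the indices of the grid cubes $r(z+[0,1]^d)$ contained in $X\cap\{\Delta\le x_d\le2\Delta\}$. There are $\asymp\Delta r^{-d}=r^{-\varrho}$ of them. With the pyramid $\chi(v):=(1-2|v-(\frac12,\dots,\frac12)|)_+$, set
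$$A_z:=\{x:\chi(x/r-z)\ge\tfrac34\},\qquad\varphi_\omega(x):=x_d-4\Delta\sum_{z:\,\omega_z=-1}\chi(x/r-z).$$
Again (14) is immediate. The subtracted term is bounded by $4\Delta$ and is $8\Delta/r$-Lipschitz, which gives (HOL).

To check (VOL), let $Q$ have side $\ell$. Outside the modified grid cubes we have $\varphi_\omega=x_d$, and this part contributes at most $2\ell^{d-1}u$. Each modified cube consists of $2d$ pieces on which $\varphi_\omega$ is affine with one partial derivative of modulus at least $8\Delta/r-1\ge\Delta/r$. It therefore contributes $\lesssim\min\{\ell,r\}^{d-1}ur/\Delta$. Since $Q$ meets $\lesssim(1+\ell/r)^{d-1}\Delta/r$ modified cubes, the total is $\lesssim\ell^{d-1}u$.

*Conclusion.* Let $\nu$ have density $(\Delta/2)^{q-1}$ on the cells, and spread the remaining mass uniformly over $X\cap\{x_d\ge1/2\}$. By (14), Condition (DEN) holds. Hence the distributions $P_\omega$ given by $\nu$ and $\varphi_\omega$ belong to $\mathcal P(\kappa,q,B_0)$ for some $B_0$ depending only on $d,\kappa,q$.

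Each cell has mass $w\asymp r^{\kappa q+\varrho}$. Choose $r\asymp n^{-1/(\kappa q+\varrho)}$ such that $w\le1/(2n)$, and draw $\omega$ uniformly. With probability $(1-w)^n\ge1/2$, no input falls into $A_z$. Conditionally on this event, $D$ is independent of $\omega_z$, so every $x\in A_z$ is misclassified with probability at least $1/2$. The average of $\mathbb E\,\mathcal R_{P_\omega}(f_D)$ over $\omega$ is thus at least $Mw/4\asymp r^{\kappa q}\asymp n^{-\beta}$. ∎

## A Auxiliary Results

**A.1 Lemma.** *For every $\theta\in(0,1)$ there is a $C_\theta$ such that, for all $M\ge1$ and $R>0$,*
$$\log\#\{v\in\mathbb Z^M:\|v\|_1\le R\}\le C_\theta R^\theta M^{1-\theta}.$$

*Proof.* For $t>0$, the cardinality is at most $e^{tR}\sum_{v\in\mathbb Z^M}e^{-t\|v\|_1}=e^{tR}\coth(t/2)^M$. The function $t^{\theta/(1-\theta)}\log\coth(t/2)$ is bounded on $(0,\infty)$. Choose $t=(M/R)^{1-\theta}$. ∎

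**A.2 Lemma.** *If $S$ is binomial with parameters $n$ and $w$, then $nw\le2S+2u$ with probability at least $1-e^{-u}$.*

*Proof.* We have $\mathbb Ee^{-S}\le e^{-(1-1/e)nw}\le e^{-nw/2}$. Apply Markov's inequality. ∎

**A.3 Lemma.** *Let $u_1,\dots,u_N$ be smooth and compactly supported, and let $N_i$ be the number of $j$ with $\operatorname{supp}u_j\cap\operatorname{supp}u_i\ne\emptyset$. Then $\|\sum_iu_i\|_{H^s}^2\lesssim\sum_iN_i\|u_i\|_{H^s}^2$.*

*Proof.* The squared Sobolev–Slobodeckij norm of $u$ is a sum of integrals, with non-negative weights, of squares of expressions $Lu=\partial^\alpha u(x)$ or $Lu=\partial^\alpha u(x)-\partial^\alpha u(x')$. Split the indices with $Lu_i\ne0$ into those with $x\in\operatorname{supp}u_i$ and the remaining ones, whose supports contain $x'$. Each group has at most $N_i$ elements for each of its members $i$. The Cauchy–Schwarz inequality gives $(\sum_iLu_i)^2\le2\sum_iN_i(Lu_i)^2$, and we integrate. ∎
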